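# THE OPTIMAL RUNNING TIME OF ANNEALING RANDOM SEARCH WITH STOCHASTIC AVERAGING ON ONEMAX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based Annealing Random Search with Stochastic Averaging (MARS-SA) follows a sequence of Boltzmann distributions using a constant number of samples per iteration. We determine how many function evaluations it needs, under the best choice of gains and temperatures, to sample the maximizer of the $n$-bit OneMax function with probability tending to one. For a fixed sample size and a fixed mixing parameter $\beta\in(0,1)$, the answer is $(\pi e^{3/2}/\sqrt8+o(1))\,n^{3/2}/(1-\beta)$. The lower bound holds for all gains in $(0,1)$ and all nonincreasing temperatures, even if they are chosen adaptively. A deterministic schedule attains it. If the gains must be at least $e^{-Bn}$ for a constant $B>0$, the optimal running time rises to $n^{2+o(1)}$.

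## 1 INTRODUCTION

Model-based methods for black-box optimization draw candidate solutions from a probability distribution and update it from the observed function values. Annealing Adaptive Search (Romeijn and Smith 1994) is an idealized method of this kind. It samples exactly from Boltzmann distributions at decreasing temperatures, and for a broad class of problems its complexity is linear in the dimension. Model-based Annealing Random Search (Hu and Hu 2011) makes it implementable by fitting a tractable surrogate to each Boltzmann distribution through importance sampling. Hu and Wang (2011) added an averaging step and proved that the resulting algorithm, MARS-SA, converges with a constant sample size; see also Hu, Zhou, and Fan (2014).

These convergence theorems keep the dimension fixed, so they leave open how much of the ideal method's efficiency survives. Related results on dimension do not settle this. The cost of a single importance sampling step is well understood (Chatterjee and Diaconis 2018; Beh et al. 2026). For Gaussian cross-entropy schemes, Beh, Shadmi, and Simatos (2025) and Beh, Morio, and Simatos (2025) study how the size of each batch must grow with the dimension. Running times on OneMax are known for algorithms that select samples by rank and use no likelihood ratios (Wu, Kolonko, and Möhring 2017; Sudholt and Witt 2019). The compact genetic algorithm, for example, needs $O(n\log n)$ evaluations when well tuned.

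In this paper, we ask how fast MARS-SA can be made by *any* choice of gains and temperatures. We answer this for OneMax, where the surrogate family contains every Boltzmann distribution and the only difficulty is estimation. With the sample size and the mixing parameter $\beta$ fixed, and the temperatures nonincreasing, the optimal number of evaluations is asymptotic to
$$\frac{\kappa\,n^{3/2}}{1-\beta},\qquad \kappa=\frac{\pi e^{3/2}}{\sqrt8}\approx4.98 .$$
Gains of ordinary size, including those used by Hu and Wang (2011), require at least $n^{2-o(1)}$ evaluations, and this exponent is also attained. We know of no earlier polynomial upper bound or sharp lower bound for this algorithm. Our lower bounds do not assume that the surrogate stays close to the Boltzmann distribution. A schedule that moves too fast lets a single iteration outweigh the accumulated average, and we prove that the algorithm does not recover in time.

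Two ideas come from earlier work. The optimal schedule cools at constant thermodynamic speed for most of the run, as proposed for simulated annealing by Salamon et al. (1988). The use of normal approximation to show that one importance weight dominates goes back at least to Bengtsson, Bickel, and Li (2008).

Section 2 describes the algorithm. Section 3 proves the lower bounds, Section 4 constructs matching schedules, and Section 5 concludes.

## 2 MARS-SA ON ONEMAX

We maximize $H(x)=\sum_{i=1}^nx_i$ over $\{0,1\}^n$, so that $x^*=\mathbf 1=(1,\dots,1)$. By symmetry, the results also hold when $H$ counts agreements with any hidden string. The sample size $N\ge1$ and the parameter $\beta\in(0,1)$ are fixed throughout.

Let $\theta_k=1/T_{k+1}$ be the inverse temperature used in iteration $k$. The Boltzmann distribution $g_k(x)=e^{\theta_kH(x)}/Z_k$, where $Z_k=(1+e^{\theta_k})^n$, has independent coordinates with mean $p_k=e^{\theta_k}/(1+e^{\theta_k})$. Let $\phi_k$ be the product distribution with mean vector $q_k$, and let $u=2^{-n}$. For binary variables, the algorithm of Hu and Wang (2011) is as follows.

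**MARS-SA**

**Step 0:** Set $q_0=\frac12\mathbf 1$, $S_0=0$, $W_0=0$, $\alpha_0=1$, and $k=0$.

**Step 1:** Draw $X_k^1,\dots,X_k^N$ independently from $\hat\phi_k=(1-\beta)\phi_k+\beta u$.

**Step 2:** Update the vector $S_k$ and the scalar $W_k$ by
$$(S_{k+1},W_{k+1})=(1-\alpha_k)(S_k,W_k)+\frac{\alpha_k}N\sum_{\ell=1}^N\frac{e^{\theta_kH(X_k^\ell)}}{\hat\phi_k(X_k^\ell)}\,(X_k^\ell,1).$$

**Step 3:** Set $q_{k+1}=S_{k+1}/W_{k+1}$, increase $k$ by one, and return to Step 1.

We call a sample a *model sample* or a *uniform sample* according to the mixture component that produced it. Let $\mathcal F_k$ be the history before iteration $k$, including these labels. A schedule is *admissible* if $\alpha_k$ and $\theta_k$ are $\mathcal F_k$-measurable, $\alpha_k\in(0,1)$ for $k\ge1$, and $0\le\theta_0\le\theta_1\le\cdots$ are finite. It may depend on $n$. The *running time* $\tau$ is the number of evaluations until $x^*$ is first sampled.

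For $k\ge1$, define the *weight* of a sample by
$$t_k^\ell=a_k\frac{g_k(X_k^\ell)}{\hat\phi_k(X_k^\ell)},\qquad a_k=\frac{\alpha_kZ_k}{N(1-\alpha_k)W_k}.\tag{1}$$
Then $a_k$ is $\mathcal F_k$-measurable, and
$$q_{k+1}=\frac{q_k+\sum_\ell t_k^\ell X_k^\ell}{1+\sum_\ell t_k^\ell},\qquad W_{k+1}=(1-\alpha_k)W_k\Big(1+\sum_\ell t_k^\ell\Big).\tag{2}$$

The following heuristic, which is not used in the proofs, explains the value of $\kappa$. Split the error $\|q-p\mathbf 1\|^2/(p(1-p))$ into a lag $m^2$ along $\mathbf 1$ and a noise term $Q$ orthogonal to it. The likelihood ratio has second moment about $e^{Q+m^2}$. If model samples have mean weight $\lambda/n$, each removes noise $2\lambda Q/n$ and adds noise $\lambda^2e^{Q+m^2}/n$. In equilibrium, $q$ therefore advances at speed $\lambda m/n=2Qm\,e^{-Q-m^2}/n$. This is largest when $Q=1$ and $m^2=1/2$. The path from $p=1/2$ to $p=1$ has length $\pi\sqrt n/2$ in the same units, so it takes $\kappa n^{3/2}$ model samples.

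## 3 LOWER BOUNDS FOR ALL SCHEDULES

We first fix notation. Let $L=\ln n$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$, uniformly over the schedules considered. Constants may depend on $N$, $\beta$, and any parameter declared fixed. When discussing one iteration, we drop the index $k$, write $q_i$ for the entries of $q$ and $q'$ for the next state, and condition on $\mathcal F_k$. The average of all $n$ entries of $q$ is $\bar q$.

Only the first $n^2$ iterations matter in this section. An event is *rare* if its conditional probability is smaller than every power of $1/n$. By a union bound, we may assume that none of the rare events named below occurs. In particular, by Hoeffding's inequality, it is rare for a sum of at most $n$ independent bounded terms to deviate from its mean by more than $L\sqrt n$.

Put $D=\sum_i(q_i-\frac12)^2$, and call $q$ *separated* if $D\ge\sqrt n$. Since $\big(\sqrt{q_i/2}+\sqrt{(1-q_i)/2}\big)^2\le1-(q_i-\frac12)^2$, we have $\sum_x\sqrt{\phi(x)u}\le e^{-D/2}$. For separated $q$, Markov's inequality shows that, outside a rare event,
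$$u/\phi(X)\le e^{-D/2}\ \text{ for model samples},\qquad \phi(X)/u\le e^{-D/2}\ \text{ for uniform samples}.\tag{3}$$
Up to a factor $1+O(e^{-\sqrt n/2})$, the weights of the two kinds of samples are then
$$t=\frac{a\,g(X)}{(1-\beta)\phi(X)}\qquad\text{and}\qquad t=\frac{a\,g(X)}{\beta u}.\tag{4}$$
The resulting relative error in each entry of $q'$ is $O(e^{-\sqrt n/2})$ and is absorbed in all estimates below. We therefore use (4) in separated states. Then $\ln t$ is a constant plus $\sum_iA_iX_i$, where $A_i=\theta-\ln\frac{q_i}{1-q_i}$ for a model sample and $A_i=\theta$ for a uniform sample. For a model sample, coordinates with $q_i\in\{0,1\}$ contribute only to the constant.

**Lemma 1** *Let $Y=\sum_iA_iX_i$, where the $X_i$ are independent Bernoulli variables. Put $\sigma^2=\operatorname{Var}Y$ and $b=\max\{1,\max_i|A_i|\}/\sigma$.*

*(a) If $b=O(L^{-2})$, then for all $y$ and large $n$,*
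$$P(y<Y\le y+20L)\le O(bL^{3/2})\,P(Y>y)+n^{-10}.$$

*(b) If $b=O(s^{-1/2})$, $s$ is sufficiently large, and $P(Y>y)\ge s^{-4}$, then $P(Y>y+\sigma)\ge s^{-5}$.*

*Proof.* Let $\bar\Phi$ be the standard normal tail. We use the Cramér-type estimate
$$P(Y>EY+x\sigma)=\big(1+O(b(1+x_+^3))\big)\bar\Phi(x),\qquad x\le b^{-1/3}.$$
For $x\ge0$ this is the case of bounded summands in Chen, Fang, and Shao (2013, Proposition 4.5). For $x<0$ it follows from the Berry–Esseen theorem. Recall also that $-\bar\Phi'(x)/\bar\Phi(x)\le1+x_+$.

Write $y=EY+x\sigma$. In (a), if $x>5\sqrt L$, then $P(Y>y)\le n^{-10}$. Otherwise, subtract the estimates at $x$ and $x+20L/\sigma$, using $1/\sigma\le b$. In (b), the hypothesis forces $x\le3\sqrt{\ln s}$. Hence $\bar\Phi(x+1)/\bar\Phi(x)\ge e^{-2-x_+}\ge4/s$, and the claim follows. $\square$

Call a sample *wild* if its log-weight, given the past, its label, and its coordinates outside some $\mathcal F_k$-measurable set, is a constant plus a variable as in Lemma 1(a). In a separated state with $\theta$ bounded away from zero, uniform samples are wild with $b=O(n^{-1/2})$. We will use the following consequence.

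**(W)** *After any given stopping time, w.h.p. the first iteration in which a wild sample has weight above $n^{-10}$, if there is one, contains a weight above $n^{10}$.*

Indeed, let $P_k$ be the conditional probability that some wild weight exceeds $n^{-10}$ in iteration $k$. By Lemma 1(a), the conditional probability of a wild weight in $(n^{-10},n^{10}]$ is at most $o(1)P_k+Nn^{-10}$. The sum of the $P_k$ up to the first occurrence has expectation at most one, which proves (W).

The next lemma shows that little progress is possible at high temperatures.

**Lemma 2** *Fix $\varepsilon\in(0,1/10)$ and let $\theta_*=\varepsilon^2/8$. W.h.p., $\bar q_{k+1}<\frac12+2\varepsilon$ for all $k\le n^2$ with $\theta_k\le\theta_*$.*

*Proof.* Outside rare events, every iteration satisfies
$$\bar q_{k+1}\le\max\{\bar q_k,\tfrac12\}+L/\sqrt n.\tag{5}$$
Suppose that $\bar q\ge\frac12+\varepsilon$ and $\theta\le\theta_*$. Then $D\ge\varepsilon^2n$ and $|\ln(g/u)|\le\theta_*n$. By (3), model weights are $O(ae^{-3\theta_*n})$, whereas uniform weights are at least $ae^{-\theta_*n}$.

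If $a<e^{2\theta_*n}$, then $\bar q$ increases by at most $O(e^{-\theta_*n})$, since uniform samples can only lower it. If $a\ge e^{2\theta_*n}$ and the iteration contains a uniform sample, then the uniform samples dominate (2) and $\bar q$ falls below $\frac12+\varepsilon$. By (5), a climb from $\frac12+\varepsilon$ to $\frac12+2\varepsilon$ therefore requires that, among the iterations with $a\ge e^{2\theta_*n}$, at least $\varepsilon\sqrt n/(2L)$ successive ones contain no uniform sample. This has probability at most $n^2(1-\beta)^{\varepsilon\sqrt n/(2L)}=o(1)$. $\square$

We next show that the algorithm does not recover quickly once many entries favor the wrong value.

**Lemma 3** *Fix $\varepsilon,\theta_*>0$ and $\eta\in(0,1/5]$, and let $k^*=n^{2-2\eta}$. Suppose that at some stopping time $\theta\ge\theta_*$ and at least $\varepsilon n$ entries of $q$ are at most $\frac12-\varepsilon$. Then w.h.p. $x^*$ is not sampled between that time and iteration $k^*$.*

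*Proof.* We show that at all these times $\Omega(n/L)$ entries are below $\frac12-\frac\varepsilon2$. As long as this holds, $q$ is separated and sampling $x^*$ is rare. We say that a sample *hits* coordinate $i$ if $X_i=1$.

(i) *Uniform samples.* Divide each uniform weight by one plus the total model weight of its iteration. Call the iteration a *reset* if the largest such ratio exceeds $n^{10}$, *partial* if it lies in $(n^{-10},n^{10}]$, and *silent* otherwise. In a silent iteration, the uniform samples contribute at most $Nn^{-10}$ to each entry of $q'$.

Apply Lemma 1(a) conditionally on the model samples, with $b=O(n^{-1/2})$, and argue as for (W). From any stopping time, the next nonsilent iteration is partial with probability at most $n^{-1/3}$. Thus, w.h.p., the first nonsilent iteration is a reset, and no nine successive nonsilent iterations are all partial.

(ii) *Frozen states.* Call $q$ *frozen* if $\Omega(n/L)$ of its entries are at most $n^{-10}$. A reset produces a frozen state, because at least $2^{-N-1}n$ coordinates are hit by none of its uniform samples.

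From a frozen state, track its set of small entries. Replace this set at each reset, and at each partial iteration delete the coordinates hit by uniform samples. Each deletion retains a fraction at least $2^{-N-1}$, so by (i) the set keeps size $\Omega(n/L)$. Until a model sample hits the set, its entries stay below $n^{-7}$. Such a hit therefore has total probability $O(n^{-4})$. This proves the claim once a frozen state is reached, so it remains to control the process before the first nonsilent iteration.

Let $\delta_*=n^{\eta-2}$. By dyadic decomposition, there is a set $I$ of $\Omega(n/L)$ coordinates, all with $q_i\le\frac12-\varepsilon$, that falls under one of the next three cases.

(iii) *All entries in $I$ are at most $4\delta_*$.* An entry stays below $5\delta_*$ until a model sample hits it. The expected fraction of $I$ that is ever hit is at most $5Nk^*\delta_*=o(1)$, which proves the claim.

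(iv) *All entries in $I$ lie in $[\delta,2\delta]$, and $|I|\delta\ge L^4$.* The coefficients $A_i$, $i\in I$, of a model sample are bounded below by a positive constant and differ by $O(1)$. Hence $b=O((|I|\delta)^{-1/2})$, and all samples are wild. This remains true until some weight exceeds $n^{-10}$, since until then the entries move by at most $Nn^{-8}$. By (W), that iteration has a weight above $n^{10}$. At least $2^{-N-1}|I|$ coordinates of $I$ are hit by none of its samples, so the new state is frozen.

(v) *All entries in $I$ lie in $[\delta,2\delta]$, and $\delta_*\le\delta<L^4/|I|$.* Count time from the stopping time, and put $\delta_k=\delta\prod_{r<k}(1+\sum_\ell t_r^\ell)^{-1}$. By (2),
$$\frac{q_{k+1}}{\delta_{k+1}}=\frac{q_k}{\delta_k}+\sum_\ell\frac{t_k^\ell}{\delta_k}X_k^\ell .$$
Delete $i$ from $I$ once model samples have contributed more than 1 in total to its entry in this recursion. Let $I_k$ be the remaining set. For $i\in I_k$,
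$$\delta_k\le q_{k,i}\le3\delta_k+Nn^{-8}.$$
Stop when $\delta_k<\delta_*$ or $|I_k|<|I|/2$. It suffices to show that the second event is unlikely, because after the first event case (iii) applies to $I_k$.

Let $h(X)$ be the number of hits of $X$ in $I_k$. Its mean for a model sample is at most $4L^4$, so $h>L^5$ is rare by the Chernoff bound. The number of deletions is at most the sum of $h\min\{1,t/\delta_k\}$ over the model samples.

Take $x$ with $h(x)\le L^5$, and change one of its zeros in $I_k$ to a one. This multiplies $\phi(x)$ by at least $\delta_k$ and the weight by at least $1/(8\delta_k)$. There are at least $|I_k|-L^5$ choices, and each resulting point arises in at most $L^5+1$ ways. For a model sample, therefore,
$$(L^5+1)\,E\min\{1,t\}\ge\tfrac18(|I_k|-L^5)\,\delta_k\,E\big[\min\{1,t/\delta_k\};\,h\le L^5\big].$$
Before stopping, this gives
$$E\big[h\min\{1,t/\delta_k\};\,h\le L^5\big]\le CL^{11}n^{1-\eta}\,E\min\{1,t\}.$$
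On every path, the sum of $\min\{1,t\}$ up to stopping is $O(L)$, by the definition of $\delta_k$. The expected number of deletions is thus $O(L^{12}n^{1-\eta})=o(|I|)$, and Markov's inequality completes the proof. $\square$

We now bound the progress in one iteration. Fix $\varepsilon\in(0,1/200)$ and $\rho>0$, and let $J$ be a set of $d\ge n/2$ coordinates. Assume that $q$ is separated and that $q_i\in[\rho,1-\rho]$ for $i\in J$. With all sums and norms over $J$, define
$$\mu=\frac1d\sum q_i,\qquad v=\mu(1-\mu),\qquad z_i=q_i-\mu,\qquad s=\sum(q_i-p)^2=\|z\|^2+d(p-\mu)^2 .$$
Call the iteration *tame* if $s\le L^4$.

If it is not tame, its model samples are wild. Indeed, for $\theta$ in a bounded range, $|A_i|$ is of the same order as $|q_i-p|$ on $J$. Then $\sigma^2$ is of order $s$ and $b=O(s^{-1/2})$. For larger $\theta$, all these $A_i$ are of order $\theta$, and $b=O(n^{-1/2})$.

Choose $M>0$ such that
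$$\ln\Big(1+\frac{(y-p)^2}{y(1-y)}\Big)\ge\frac{(y-p)^2}{p(1-p)}-M|y-p|^3\quad\text{for all }y,p\in[\rho/2,1-\rho/2].\tag{6}$$
Let $\psi(z)=z^2-M|z|^3$, and define the potential
$$F(q)=4\sqrt{2d}\,\arcsin\sqrt\mu-\frac1v\sum\psi(z_i).$$
Its first term measures progress, and its second term penalizes noise. The main part of its linearization is
$$\Gamma(x)=\sum G_i(x_i-q_i),\qquad G_i=\sqrt{\frac8{dv}}-\frac1v\Big(\psi'(z_i)-\frac1d\sum_j\psi'(z_j)\Big).$$
Since $\|G\|^2\le C(1+s)$, a model sample satisfies $E\Gamma^4\le C(1+s)^2$. In a tame iteration we also have $|\Gamma|\le CL^2\sqrt n$. Finally, let $t_*=L^3/\sqrt n$ and $\tilde t=\min\{t,t_*\}$.

**Lemma 4** *In a tame iteration in which all model weights are at most $t_*$ and all uniform weights are at most $n^{-10}$, outside a rare event,*
$$F(q')-F(q)\le\sum_{\rm model}\big(t\,\Gamma(X)-(1-\varepsilon)d\,t^2\big)+n^{-4/3}.$$

*Proof.* The uniform samples change $F$ by $O(n^{-9})$, so we omit them. Let $T=\sum_\ell t^\ell$, $\gamma_\ell=t^\ell/(1+T)$, and $\gamma=\sum_\ell\gamma_\ell$. Then $\Delta=q'-q=\sum_\ell\gamma_\ell(X^\ell-q)$. Write $\bar\Delta$ for its average over $J$. Hoeffding's inequality, applied to the coordinate sums and inner products of the vectors $X^\ell-q$, gives
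$$\bar\Delta=O(\gamma L/\sqrt n),\qquad\|\Delta-\bar\Delta\mathbf 1\|^2=dv\sum_\ell\gamma_\ell^2+O(\gamma^2L\sqrt n).\tag{7}$$
This estimate does not use the bound on the model weights.

The function $\psi''(z)=2-6M|z|$ is Lipschitz. Moreover, $\sum|z_i|\le L^2\sqrt n$ and $|\Delta_i|\le T\le Nt_*$. Taylor's formula therefore shows that $\sum\psi(z_i)$ changes by
$$\sum\psi'(z_i)(\Delta_i-\bar\Delta)+\|\Delta-\bar\Delta\mathbf 1\|^2+O(T^2L^3\sqrt n).$$
Its new value is $O(L^6)$, and $1/v$ changes by $O(|\bar\Delta|)$. The first term of $F$ changes by $\sqrt{8d/v}\,\bar\Delta+O(\sqrt n\,\bar\Delta^2)$. Since $\gamma_\ell=t^\ell+O(T^2)$, we obtain
$$F(q')-F(q)=\sum_{\rm model}(t\,\Gamma-d\,t^2)+O\big(T^2L^3\sqrt n+TL^7/\sqrt n\big).$$
The claim follows from $TL^7/\sqrt n\le T^2\sqrt n+L^{14}n^{-3/2}$ and $T^2\le N\sum t^2$. $\square$

**Lemma 5** *For large $n$, a model sample in a tame iteration satisfies*
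$$E\big[\tilde t\,\Gamma-(1-3\varepsilon)d\,\tilde t^2\big]\le(1+4\varepsilon)\,\frac{4e^{-3/2}}d .$$

*Proof.* Condition on the coordinates outside $J$. Then $t=a'w$, where $a'>0$ is a constant and $w$ is the likelihood ratio of $g$ to $\phi$ on $J$. Let $K$ be a large constant.

(i) Suppose that $K<s\le L^4$, and let $\mathcal A=\{t>1/(ns)\}$. The integrand is at most
$$\frac{|\Gamma|}{ns}+\frac{\Gamma^2}dI_{\mathcal A}-\frac d4\tilde t^2 .$$
If $P(\mathcal A)<s^{-4}$, the Cauchy–Schwarz inequality bounds its expectation by $C/(n\sqrt s)$. This suffices when $K$ is large. Otherwise, Lemma 1(b) shows that $t\ge e^{c\sqrt s}/(ns)$ with probability at least $s^{-5}$. Hence
$$d\,E\tilde t^2\ge cs^{-5}\min\big\{e^{2c\sqrt s}/(ns^2),\,L^6\big\}.$$
The two positive terms have expectation $O(s/n)$, so the total is negative for large $K$ and $n$.

(ii) Suppose that $s\le K$. Then $Ew=1$, and $Ew^j\le\prod_i(1+C_j(q_i-p)^2)=O(1)$ for each fixed $j$.

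If $a'>n^{-2/3}$, the Paley–Zygmund inequality gives $d\,E\tilde t^2\ge cn^{-1/3}$. The integrand is at most $\Gamma^2/d-d\tilde t^2/4$, so its expectation is negative.

If $a'\le n^{-2/3}$, then $\tilde t\ne t$ requires $w>n^{1/6}$. By the moment bounds, replacing $\tilde t$ with $t$ changes the expectation by $o(1/n)$. It remains to bound
$$a'U-(1-3\varepsilon)d\,a'^2Ew^2,\qquad U=E[w\Gamma].\tag{8}$$
Put $m=\sqrt{d/v}\,(p-\mu)$ and $Q=\frac1{2v}\sum z_i\psi'(z_i)$. Since $\sum z_i=0$,
$$U=\sum G_i(p-q_i)=\sqrt8\,m+2Q.$$
Also $Ew^2=\prod_i\big(1+(q_i-p)^2/(q_i(1-q_i))\big)$. Using (6) and $p-\mu=O(n^{-1/2})$, we get
$$\ln Ew^2\ge m^2+\frac{\|z\|^2}v-M\sum|z_i|^3-o(1)\ge m^2+Q-o(1).$$
Now $m^2+Q=U/2+m^2-\sqrt2\,m\ge(U-1)/2$. Maximizing (8) over $a'>0$ therefore gives at most
$$\frac{U_+^2\,e^{(1-U)/2+o(1)}}{4(1-3\varepsilon)d}\le\frac{4e^{-3/2}+o(1)}{(1-3\varepsilon)d},$$
where the maximum over $U$ occurs at $U=4$. $\square$

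We can now state the lower bounds.

**Theorem 6** *Let $N$ and $\beta\in(0,1)$ be fixed, and run MARS-SA on OneMax with any admissible schedule. For every fixed $\delta>0$:*

*(a) W.h.p., $\tau\ge(1-\delta)\,\kappa\,n^{3/2}/(1-\beta)$.*

*(b) If $\alpha_k\ge e^{-Bn}$ for all $k\le n^2$, where $B>0$ is fixed, then w.h.p. $\tau\ge n^{2-\delta}$.*

Part (a) shows that no adaptive tuning of gains and temperatures brings MARS-SA near the $O(n\log n)$ running time of rank-based methods. Part (b) covers the usual polynomially decaying gains, such as the choice $\alpha_k=2/(k+100)^{0.501}$ of Hu and Wang (2011), under every admissible cooling schedule. Its cause is the growth of $Z_k$. Cooling makes new samples heavier than old ones, and unless the gains cancel this effect, the average forgets too quickly.

*Proof of Theorem 6:* Fix $\varepsilon\in(0,1/200)$ and $\eta\in(0,1/5]$. Put $\rho=\varepsilon/4$ and $\theta_*=\varepsilon^2/8$, and consider the iterations up to $k^*=n^{2-2\eta}$. All conclusions below hold w.h.p.

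(i) *The main phase.* Let $k_0$ be the first time at which $\bar q\ge\frac12+2\varepsilon$. Before $k_0$, sampling $x^*$ is rare. By Lemma 2 and (5), $\theta_{k_0}>\theta_*$ and $\bar q_{k_0}\le\frac12+3\varepsilon$.

If at least $\varepsilon n$ entries of $q_{k_0}$ are at most $\frac12-\varepsilon$, then Lemma 3 gives $\tau\ge k^*$. Otherwise, the positive parts of the numbers $q_{k_0,i}-\frac12$ sum to at most $5\varepsilon n$. The set
$$J=\{i:\tfrac12-\varepsilon<q_{k_0,i}\le\tfrac12+\sqrt\varepsilon\}$$
then has size $d\ge(1-6\sqrt\varepsilon)n\ge n/2$.

The *main phase* starts at $k_0$ and ends at the first of the following events:

- (A) $\mu\ge1-\varepsilon$.
- (B) An entry in $J$ leaves $[\rho,1-\rho]$.
- (C) A weight is *excessive*: it exceeds $t_*$ for a model sample in a tame iteration, or $n^{-10}$ for any other sample.

Within the phase, nontame iterations move each entry by at most $Nn^{-10}$. Tame iterations have $\mu=p+o(1)$ and move $\mu$ by $o(1)$. Thus $\bar q\ge\frac12+\varepsilon$ until the first tame iteration, and $\mu\ge e^{\theta_*}/(1+e^{\theta_*})-o(1)$ afterwards. The state is therefore separated throughout, and sampling $x^*$ is rare.

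(ii) *The rate of progress.* For tame iterations of the phase, let
$$\xi_k=\sum_{\rm model}\big(\tilde t\,\Gamma-(1-2\varepsilon)d\,\tilde t^2\big),\qquad V_k=\sum_{\rm model}\tilde t^2 .$$
Set both to zero for all other iterations. We have $|\xi_k|\le CL^6$ and $\xi_k^2\le CL^6dV_k$. With $\lambda=L^{-7}$, it follows that
$$e^{\lambda\xi_k}\le1+\lambda\xi_k+\lambda^2\xi_k^2\le1+\lambda(\xi_k+\varepsilon dV_k).$$
Let $\nu=4e^{-3/2}(1-\beta)N/d$. By Lemma 5, $\exp\big(\lambda\sum_{r<k}(\xi_r-(1+4\varepsilon)\nu)\big)$ is a supermartingale. With probability at least $1-1/n$, it never exceeds $n$.

Now sum Lemma 4 over the phase. The term $\frac1v\sum\psi(z_i)$ is $O(L^6)$ just before and after a tame iteration without excessive weights. Each nontame iteration changes $F$ by $O(n^{-9})$. Hence, at every time $k$ of the phase that is reached without an excessive weight,
$$4\sqrt{2d}\big(\arcsin\sqrt{\mu_k}-\arcsin\sqrt{\mu_{k_0}}\big)+\varepsilon d\sum_{r<k}V_r\le(1+5\varepsilon)\nu k+2L^8.\tag{9}$$
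In particular,
$$\sum_{r<k}V_r=O(k^*/n^2+n^{-1/2})=O(n^{-2\eta}).\tag{10}$$

(iii) *The phase does not end by (B).* Fix $i\in J$, and let $f(y)=L^2\operatorname{dist}(y,[\frac13,1-\frac\varepsilon2])^2$. Initially $f(q_i)=0$. In a tame iteration without excessive weights, $f(q_i)$ increases by at most $\chi_k+O(L^2V_k+n^{-9})$, where
$$\chi_k=f'(q_i)\sum_{\rm model}\tilde t\,(X_i-q_i).$$
In every tame iteration of the phase, $p\in[\frac12,1-\frac\varepsilon2]$. The weight $\tilde t$ is nonincreasing in $X_i$ if $q_i>p$, and nondecreasing if $q_i<p$. Hence $E\chi_k\le0$.

Since $\chi_k=o(1)$, we have $e^{\chi_k-\chi_k^2}\le1+\chi_k$, so $\exp\sum(\chi_r-\chi_r^2)$ is a supermartingale. With probability at least $1-n^{-2}$, it never exceeds $n^2$. As $\chi_r^2\le CL^4V_r$, (10) gives $f(q_i)\le3L$ throughout. A union bound over $i$ excludes (B).

(iv) *If the phase ends by (C), then $\tau\ge k^*$.* Suppose first that the last iteration has total weight at least 3. A constant fraction of the coordinates in $J$ are hit by none of its samples. Their entries fall to at most $1/4$, and Lemma 3 applies. By (W), this covers every excessive weight of a wild sample.

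In the remaining case, the iteration is tame, its uniform weights are at most $n^{-10}$, its total weight is below 3, and some model weight exceeds $t_*$. The new entries in $J$ lie in $[\rho/4,1-\rho/4]$. By (7), the new state is separated and satisfies
$$\|z'\|\ge c\sqrt n\,t_*-L^2>2L^2.$$
Whatever temperatures follow, all samples are now wild until another weight exceeds $n^{-10}$, and sampling $x^*$ remains rare. By (W), that iteration has total weight at least 3, so Lemma 3 applies as before.

(v) *Part (a).* We have shown that if $\tau<k^*$, then the phase ends by (A) at a time $k$ with $Nk\le\tau$. In (9), the difference of arcsines is then at least $\pi/4-O(\sqrt\varepsilon)$. Consequently,
$$Nk\ge\big(1-O(\sqrt\varepsilon)\big)\,\frac{\kappa\,n^{3/2}}{1-\beta}$$
for large $n$, with an absolute implied constant. Since $k^*\ge n^{8/5}$ and $\varepsilon$ is arbitrary, part (a) follows.

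(vi) *Part (b).* Suppose that the phase ends by (A), and let $r<r'$ be its first and last tame iterations. Then $\theta_r\le1$ and $\theta_{r'}\ge\ln\frac1{3\varepsilon}$.

Step 2 and the bound $\hat\phi\ge\beta2^{-n}$ give $W_{r+1}\le(2e)^n/\beta$. Every sample of iteration $r'$ has weight at most one and $H(X)\ge n/3$. By (1), therefore, $W_{r'}\ge N^{-1}e^{-Bn+\theta_{r'}n/3}$. On the other hand, (2), (10), and the Cauchy–Schwarz inequality give
$$\ln W_{r'}-\ln W_{r+1}\le\sum_{r<k<r'}\sum_\ell t_k^\ell\le\Big(Nk^*\sum_kV_k\Big)^{1/2}+o(1)=o(n).$$
Thus $\frac13\ln\frac1{3\varepsilon}\le B+\ln(2e)+o(1)$, which is false for sufficiently small $\varepsilon$. Hence $\tau\ge n^{2-2\eta}$, and $\eta$ can be taken arbitrarily small. $\square$

## 4 SCHEDULES THAT ATTAIN THE BOUNDS

In this section all schedules are deterministic, and $v_k=p_k(1-p_k)$. Let $\bar W_k=EW_k$, so that $\bar W_{k+1}=(1-\alpha_k)\bar W_k+\alpha_kZ_k$. Define the *effective gain* $\bar\alpha_k=\alpha_kZ_k/\bar W_{k+1}$. For $k\ge1$, any $\bar\alpha_k\in(0,1)$ is obtained by choosing $\alpha_k\in(0,1)$ with
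$$\frac{\alpha_k}{1-\alpha_k}=\frac{\bar\alpha_k}{1-\bar\alpha_k}\,\frac{\bar W_k}{Z_k}.\tag{11}$$

The following lemma gives conditions under which the surrogate follows the Boltzmann distribution.

**Lemma 7** *Fix $0<\lambda<2e^{-3/2}$ and $\eta\in(0,1/5]$, and let $k_0=\lceil n^{1+\eta}\rceil$. Consider a deterministic admissible schedule such that:*

*(1) $\theta_k=0$ for $k\le k_0$, and $\alpha_k=1/(k+1)$ for $k<k_0$;*

*(2) $p_k\le1-1/n$ for all $k$;*

*(3) for $k\ge k_0$,*
$$\bar\alpha_k\le\min\Big\{\frac{\lambda(1-\beta)N}n,\ n^{-\eta}v_k\Big\},\qquad\theta_{k+1}-\theta_k\le\bar\alpha_k\min\big\{(2nv_k)^{-1/2},\ n^{-\eta}\big\}.$$

*Then w.h.p., uniformly for $k_0\le k\le n^3$,*
$$\max_i|q_{k,i}-p_k|=o(v_k),\qquad\|q_k-p_k\mathbf 1\|^2\le\big(\tfrac32+o(1)\big)v_k.\tag{12}$$

*Proof.* (i) *Decomposition.* Let $w_r=g_r/\hat\phi_r$, and put
$$\bar w_r=\frac1N\sum_\ell w_r(X_r^\ell),\qquad\zeta_r=\frac1N\sum_\ell w_r(X_r^\ell)(X_r^\ell-p_r\mathbf 1).$$
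Their conditional means are 1 and 0. Let $c_{k,r}=\bar\alpha_r\prod_{r<j<k}(1-\bar\alpha_j)$, so that $\sum_{r<k}c_{k,r}=1$, and define
$$\omega_k=\sum_{r<k}c_{k,r}\bar w_r,\qquad R_k=\sum_{r<k}c_{k,r}\zeta_r,\qquad y_k=\sum_{r<k}c_{k,r}\bar w_r(p_k-p_r).$$
Dividing Step 2 by $\bar W_{k+1}$ shows that
$$\omega_k(q_k-p_k\mathbf 1)=R_k-y_k\mathbf 1,\qquad y_{k+1}=(1-\bar\alpha_k)y_k+\omega_{k+1}(p_{k+1}-p_k),\qquad y_{k_0}=0.\tag{13}$$
Since $d\ln v/d\theta\in[-1,0]$, we have $1\le v_k/v_{k+1}\le\exp(n^{-\eta}\bar\alpha_k)$. Induction from $c_{k_0,r}=1/k_0$ gives, for $k\ge k_0$,
$$\max_rc_{k,r}\le C\min\{1/n,\ n^{-\eta}v_k\},\qquad\sum_rc_{k,r}v_r\le2v_k.\tag{14}$$

(ii) *Good times.* Put $Q_k=\|R_k\|^2/v_k$. Call $k\ge k_0$ *good* if $Q_k\le1$ and each of
$$|\omega_k-1|,\qquad\max_i|R_{k,i}|/v_k,\qquad|\langle R_k,\mathbf 1\rangle|/\sqrt{nv_k}\tag{15}$$
is at most $n^{-\eta/4}$. Suppose that $k_0,\dots,k$ are good. Condition (3) gives $p_{r+1}-p_r\le\bar\alpha_rm_r$, where $m_r=\min\{\sqrt{v_r/(2n)},\,n^{-\eta}v_r\}$. Induction in (13) yields $0\le y_k\le(1+2n^{-\eta/4})m_k$. Expanding the square in (13) then proves (12) at time $k$.

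Since $\hat\phi_k\ge(1-\beta)\phi_k$, and both $g_k$ and $\phi_k$ are product distributions, (12) implies
$$E\|\zeta_k\|^2\le\frac1{(1-\beta)N}\sum_x\frac{g_k(x)^2}{\phi_k(x)}\|x-p_k\mathbf 1\|^2\le\big(e^{3/2}+o(1)\big)\frac{nv_k}{(1-\beta)N}.\tag{16}$$
Here and in the rest of this step, expectations are conditional on $\mathcal F_k$. The same factorization gives $Ew_k^j\le C_j$ and $E|\zeta_{k,i}|^j\le C_jv_k$ for each fixed $j\ge2$.

Under $g_k$, each of the variables
$$\frac{\langle X-p_k\mathbf 1,\mathbf 1\rangle}{\sqrt{nv_k}},\qquad\frac{\langle X-p_k\mathbf 1,R_k\rangle}{v_k},\qquad\frac{\bar\alpha_k\|X-p_k\mathbf 1\|^2}{v_k}$$
is a sum of independent, uniformly bounded terms, with bounded mean and variance. Each therefore has bounded moments of every fixed order. By a change of measure and the Cauchy–Schwarz inequality, so do
$$\frac{\langle\zeta_k,\mathbf 1\rangle}{\sqrt{nv_k}},\qquad\frac{\langle\zeta_k,R_k\rangle}{v_k},\qquad\frac{\bar\alpha_k\|\zeta_k\|^2}{v_k}.$$
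For $k<k_0$, the bounds on $w_k$, $\zeta_{k,i}$, and $\langle\zeta_k,\mathbf 1\rangle$ hold in every state, because then $w_k\le1/\beta$.

(iii) *All times are good.* Set all martingale differences to zero from the first time that is not good onward. We use the martingale Rosenthal inequality (Burkholder 1973): for martingale differences $D_r$ and integers $j\ge1$,
$$E\Big|\sum D_r\Big|^{2j}\le C_j\Big\{E\Big(\sum E[D_r^2\mid\mathcal F_r]\Big)^j+\sum E|D_r|^{2j}\Big\}.$$
By (14) and step (ii), the stopped versions of $\omega_k-1$, $R_{k,i}/v_k$, and $\langle R_k,\mathbf 1\rangle/\sqrt{nv_k}$ have $2j$-th moments $O(n^{-\eta j})$. Taking $j$ large, a union bound shows that w.h.p. the bounds on (15) hold for all $k_0\le k\le n^3$ up to and including the first time that is not good.

It remains to bound $Q_k$. We have $EQ_{k_0}=O(n/k_0)=o(1)$, and
$$Q_{k+1}=\frac{v_k}{v_{k+1}}\Big((1-\bar\alpha_k)^2Q_k+\bar\alpha_k\Xi_k\Big),\qquad\Xi_k=\frac{2(1-\bar\alpha_k)\langle\zeta_k,R_k\rangle+\bar\alpha_k\|\zeta_k\|^2}{v_k}.$$
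The coefficient of $Q_k$ is $1-(2-o(1))\bar\alpha_k$. When the recursion is unrolled, the $\Xi_r$ therefore have deterministic nonnegative coefficients of size $O(1/n)$, with sum at most $\frac12+o(1)$. By (16), their conditional means are at most $\lambda e^{3/2}+o(1)$, and by step (ii) their moments are bounded. Another application of Rosenthal's inequality gives, w.h.p. and over the same range of $k$,
$$Q_k\le\tfrac12\lambda e^{3/2}+o(1)<1.$$
Hence all times from $k_0$ to $n^3$ are good. $\square$

**Theorem 8** *Let $N$ and $\beta\in(0,1)$ be fixed. For every fixed $\delta>0$, there are deterministic admissible schedules for MARS-SA on OneMax with the following properties.*

*(a) Under the first, w.h.p. $\tau\le(1+\delta)\,\kappa\,n^{3/2}/(1-\beta)$.*

*(b) Under the second, $\alpha_k\ge n^{-2}$ for all $k$, and w.h.p. $\tau\le n^{2+\delta}$.*

Thus the constant in Theorem 6(a) and the exponent in Theorem 6(b) are sharp. Neither schedule uses the location of the optimum. The gains in part (a) become extremely small, but the schedule need not be implemented in that form. By (11), it is equivalent to using the gains $\bar\alpha_k$ and replacing $e^{\theta_kH(x)}$ in Step 2 with $e^{\theta_kH(x)}/Z_k$.

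*Proof of Theorem 8:* Both schedules start as in condition (1) of Lemma 7, and both cap $\theta_k$ at $\ln(n-1)$, where $p_k=1-1/n$. Once the cap is reached, (12) gives $q_{k,i}\ge1-2/n$ for every $i$. Each sample then equals $x^*$ with probability at least $(1-\beta)e^{-3}$, so w.h.p. $L$ further iterations suffice. It remains to count the iterations before the cap.

(i) For part (a), take $\eta=1/10$ and impose equality in condition (3), subject to the cap. While $v_k\ge n^{-1/2}$, both minima are attained by their first entries. The derivative of $\arcsin\sqrt p$ with respect to $\theta$ is $\sqrt v/2$. Each such iteration therefore increases $\arcsin\sqrt{p_k}$ by $(1+o(1))\bar\alpha_k/\sqrt{8n}$. The total increase is at most $\pi/4$, so these iterations use at most
$$(1+o(1))\,\frac{\pi}{\sqrt2\,\lambda}\,\frac{n^{3/2}}{1-\beta}$$
evaluations.

Afterwards, $1/(2n)\le v_k<n^{-1/2}$, and $\theta_k$ increases by at least $cn^{-1.35}$ per iteration until it reaches the cap. This stage and the first $k_0$ iterations cost $o(n^{3/2})$ evaluations. Taking $\lambda$ sufficiently close to $2e^{-3/2}$ proves (a).

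(ii) For part (b), take $0<\eta<\min\{\delta,1/5\}$. For $k\ge k_0$, let $\alpha_k=\alpha=n^{-1-\eta}/4$, and increase $\theta_k$ by $\alpha/n$ per iteration, subject to the cap. Then $1\le Z_k/Z_{k-1}\le e^\alpha$. The ratios $r_k=\bar W_{k+1}/Z_k$ satisfy $r_{k_0-1}=1$ and
$$(1-2\alpha)r_{k-1}+\alpha\le r_k\le(1-\alpha)r_{k-1}+\alpha .$$
Hence $r_k\in[\frac12,1]$, and $\bar\alpha_k=\alpha/r_k\in[\alpha,2\alpha]$. Condition (3) therefore holds for large $n$. The cap is reached after $O(n^{2+\eta}L)$ iterations, which proves (b). $\square$

## 5 CONCLUSIONS

We have determined the optimal running time of MARS-SA on OneMax, including its leading constant, for a fixed sample size and a fixed mixing parameter in $(0,1)$. Stochastic averaging gives a polynomial running time even with one sample per iteration. Its speed is limited because errors in the surrogate inflate the importance weights, which in turn enlarge the errors. The best running time also requires cancelling the growth of the partition function, and ordinary gains cannot do this.

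Our theorems concern OneMax only. They leave open the optimal running time for weighted separable objectives, for larger alphabets, and for schedules that allow reheating.
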